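# A Short Proof of Abstraction-Based Pre-Opacity Verification for Incrementally Stable Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pre-opacity asks that an observer of a system's outputs can never be sure that the state will be secret at a given future instant. Hou, Liu, Yin and Zamani proved that an incrementally input-to-state stable discrete-time control system is related to its grid abstraction by an approximate pre-opacity preserving simulation relation. Their theorem assumes a modulus of continuity for the output map and two inequalities on the quantization parameters. We derive it, under the same hypotheses, from a single one-step estimate. Iterating that estimate also carries $K$-step pre-opacity from the abstraction to the control system without passing through the simulation relation. This direct argument gives a precision at least as good as the original one and covers every $K\ge 0$. A two-state example shows that the simulation relation alone does not suffice when $K=0$.

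**Index Terms.** Opacity, finite abstractions, incremental stability.

## I. Introduction

The outputs of a cyber-physical system can disclose what it has done and what it is about to do. Opacity rules out such disclosures by requiring an innocent explanation for every observation. Surveys for discrete-event and continuous systems are given in [2], [3].

Two versions of opacity matter here. Approximate opacity [4] accounts for an intruder who measures outputs with limited precision, and pre-opacity [5] protects future visits to secret states. Hou, Liu, Yin and Zamani [1] combined them and proposed a verification method in two stages. First, an *$\varepsilon$-AKP simulation relation* transfers pre-opacity between systems at a cost of $2\varepsilon$ in precision [1, Thm. 2]. Second, their main result for control systems establishes this relation between an incrementally stable system and a suitably quantized model [1, Thm. 3]. Statement numbers and comparisons refer to the arXiv version of [1]. We know of no other proof of that result.

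**Contribution.** Theorem 3 below proves [1, Thm. 3] in full, together with the verification guarantee for which it was designed. The proof is simpler in three respects.

- One inequality settles all three transition conditions. In [1], separate chains of estimates treat two of them, and the second chain is run again for the third.
- The verification guarantee comes from iterating the same inequality. It needs neither the AKP relation nor the transfer theorem.
- No geometric property of the secret set is used.

The direct route also improves the precision whenever the input quantization parameter is positive, and it covers $K=0$. In that case [1, Thm. 2] fails as stated, although the case study in [1] relies on it.

The gain is one of economy, and the ingredients are known. Approximate simulation is due to Girard and Pappas [6]. Relating nearby states and estimating their successors by incremental stability goes back at least to Pola, Girard and Tabuada [7], and our relation is the one in [1]. Moving a run to a second system, hiding it there and moving back is the scheme of [8], [4], [1]. Inflated secret sets appear in [9]. Our "copy" step is the familiar shadowing of a pseudo-orbit of a contraction.

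For completeness, Sections III and IV prove the other two theorems of [1], with the additional assumptions that they need. Section V uses neither theorem.

## II. Preliminaries

### A. Notation

We write $\mathbb N=\{0,1,\dots\}$ and use $\|\cdot\|$ for the infinity norm. A function $\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is of class $\mathcal K$ if it is continuous, strictly increasing and zero at zero. It is of class $\mathcal K_\infty$ if it is also unbounded. A function $\beta(s,k)$ is of class $\mathcal{KL}$ if it is of class $\mathcal K$ in $s$ and, for $s>0$, decreases to zero as $k\to\infty$.

### B. System Model

A *metric system* $S=(X,X_0,X_S,U,\to,Y,H)$ consists of states $X$, initial states $X_0\subseteq X$, secret states $X_S\subseteq X$, inputs $U$, transitions $x\xrightarrow{u}x'$, and an output map $H$ from $X$ to a metric space $(Y,\mathbf d)$. We omit the input of a transition when it does not matter.

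A *run of length $n$* is a sequence $x_0\to\cdots\to x_n$ with $x_0\in X_0$, written $x_0\cdots x_n$. The system is *non-blocking* if every state has a successor.

### C. Approximate Pre-Opacity

The following is [1, Def. 2], with a name given to the witnessing run.

**Definition 1.** Let $\delta\ge0$ and $t,K\in\mathbb N$. A *$(\delta,t)$-decoy* for a run $x_0\cdots x_n$ is a run $x'_0\cdots x'_{n+t}$ such that $x'_{n+t}\notin X_S$ and
$$\mathbf d(H(x_i),H(x'_i))\le\delta\qquad(0\le i\le n).\tag{1}$$
The system is *$K$-step $\delta$-approximate pre-opaque* if every run has a $(\delta,t)$-decoy for every $t\ge K$.

The property persists when $\delta$ increases. The case $\delta=0$ is called *exact*.

## III. Checking Approximate Pre-Opacity in Finite Systems

This section gives the test that one applies to a finite abstraction.

**Definition 2.** The *estimator* $Obs(S)$ has states $(x,q)\in X\times2^X$. It starts from the pairs with $x\in X_0$ and $q=\{w\in X_0:\mathbf d(H(x),H(w))\le\delta\}$. It moves from $(x,q)$ to $(x',q')$ when $x\to x'$ and
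$$q'=\{w' : w\to w'\text{ for some }w\in q,\ \ \mathbf d(H(x'),H(w'))\le\delta\}.$$

The update printed in [1, Def. 3] takes successors of $x$. We take successors of $q$, as [1, Prop. 1] requires. Let $\mathcal T_K$ be the set of states from which every path of exactly $K$ transitions ends in $X_S$.

**Theorem 1** (cf. [1, Thm. 1], [5, Prop. 4]). *A non-blocking metric system is $K$-step $\delta$-approximate pre-opaque if and only if $q\not\subseteq\mathcal T_K$ for every reachable state $(x,q)$ of $Obs(S)$.*

*Proof.* By induction on $n$, the set $q$ computed along a run $x_0\cdots x_n$ consists of the last states of the runs of length $n$ that satisfy (1). The condition therefore says exactly that every run has a $(\delta,K)$-decoy. This suffices for $t>K$ as well: extend the given run by $t-K$ transitions, and take a $(\delta,K)$-decoy for the extension. ∎

Non-blocking is not stated in [1, Thm. 1], but it cannot simply be dropped. A single non-secret initial state without transitions passes the test for $K=0$ and has no decoy for $t=1$. The abstractions in Section V are non-blocking.

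## IV. The Simulation Relation for $K$-Step Pre-Opacity

We next recall the relation that appears in the main theorem [1, Def. 4].

**Definition 3.** Let $S_a$ and $S_b$ have the same metric output space, and let $\varepsilon\ge0$. A relation $R\subseteq X_a\times X_b$ is an *$\varepsilon$-AKP simulation relation* if:

1. every initial state of either system is related to an initial state of the other;
2. $\mathbf d(H_a(x),H_b(z))\le\varepsilon$ for all $(x,z)\in R$;
3. for all $(x,z)\in R$:
   - a) for each $x\to_a x'$ there is $z\to_b z'$ with $(x',z')\in R$;
   - b) for each $z\to_b z'$ there is $x\to_a x'$ with $(x',z')\in R$;
   - c) in b), if $z'\notin X_{bS}$, then $x'$ can be chosen outside $X_{aS}$.

We write $S_a\preceq_A^\varepsilon S_b$ when such a relation exists.

The argument for the next statement is that of [1, Thm. 2]. We include it to locate the exceptional case.

**Theorem 2.** *Let $S_a\preceq_A^\varepsilon S_b$, and let $S_b$ be $K$-step $\delta$-approximate pre-opaque. If $K=0$, assume also that the output of each initial state of $S_a$ is within $\delta+2\varepsilon$ of the output of a non-secret initial state of $S_a$. Then $S_a$ is $K$-step $(\delta+2\varepsilon)$-approximate pre-opaque.*

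*Proof.* Fix a run of $S_a$ of length $n$, and $t\ge K$. If $n+t=0$, the extra assumption supplies the decoy. Otherwise, match the run in $S_b$ using 1) and 3a), and take a $(\delta,t)$-decoy for the matching run. Match this decoy in $S_a$ using 1) and 3b), with 3c) for its last transition. The resulting run ends outside $X_{aS}$. By 2), its outputs up to time $n$ are within $\varepsilon+\delta+\varepsilon$ of those of the given run. ∎

The extra assumption is necessary, since it is the case $n=t=0$ of the conclusion. A condition of this form is a standing assumption in [4], but it is not stated in [1]. It does not follow from the other hypotheses.

**Example 1.** Let $S_a$ have states $0$ and $1$, the sole initial state $0$, transitions $0\to1$ and $1\to1$, output $H(x)=x$, and secret set $\{0\}$. Let $S_b$ be the same system with no secret states. Every transition ends at the non-secret state $1$, so equality is a $0$-AKP simulation relation. The system $S_b$ is exactly $0$-step pre-opaque. In $S_a$, however, the run of length zero has no $(\delta,0)$-decoy for any $\delta$.

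## V. Pre-Opacity of Incrementally Stable Control Systems

We now describe the control systems and their abstractions, and then prove the main theorem.

### A. Discrete-Time Control Systems

A control system $\Sigma=(\mathbb X,\mathbb S,\mathbb U,f,\mathbb Y,h)$ has nonempty sets $\mathbb X,\mathbb U,\mathbb Y$ of real vectors, a secret set $\mathbb S\subseteq\mathbb X$, dynamics $f:\mathbb X\times\mathbb U\to\mathbb X$ and an output map $h:\mathbb X\to\mathbb Y$. It defines a metric system $S(\Sigma)$ with transitions $x\xrightarrow{u}f(x,u)$, in which every state is initial and outputs are compared in norm. As in [1], we assume that for some $\alpha\in\mathcal K_\infty$,
$$\|h(x)-h(z)\|\le\alpha(\|x-z\|)\qquad(x,z\in\mathbb X).\tag{2}$$

**Definition 4.** Let $\xi_{x\upsilon}(k)$ be the state at time $k$ from $x$ under the input signal $\upsilon$. The system $\Sigma$ is *incrementally input-to-state stable* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that, for all $x,z,\upsilon,\upsilon'$ and $k$,
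$$\|\xi_{x\upsilon}(k)-\xi_{z\upsilon'}(k)\|\le\beta(\|x-z\|,k)+\gamma(\|\upsilon-\upsilon'\|_\infty).$$

We need only the case of constant inputs and $k=1$:
$$\|f(x,u)-f(z,v)\|\le\beta(\|x-z\|,1)+\gamma(\|u-v\|).\tag{3}$$

### B. Finite Abstractions

Fix non-negative parameters $\mathsf q=(\eta,\mu,\theta)$. Let $X_{\mathsf q}\subseteq\mathbb X$ and $U_{\mathsf q}\subseteq\mathbb U$ be finite sets with rounding maps $\mathbb X\to X_{\mathsf q}$ and $\mathbb U\to U_{\mathsf q}$, both written $\langle\cdot\rangle$, such that
$$\|x-\langle x\rangle\|\le\eta,\qquad\|u-\langle u\rangle\|\le\mu.\tag{4}$$

The grids of [1] are of this kind. There, $\mathbb X$ is a finite union of closed boxes with sides of length at least $\eta>0$, and $X_{\mathsf q}$ consists of its points with coordinates in $\eta\mathbb Z$. Each coordinate of a point in a box lies in a closed subinterval of length $\eta$ of the corresponding side, and this subinterval meets $\eta\mathbb Z$. The same applies to $\mathbb U$ and $\mu$.

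The abstraction $S_{\mathsf q}(\Sigma)$ has states $X_{\mathsf q}$, all initial, inputs $U_{\mathsf q}$, and output map $h$ with values in $\mathbb Y$. Its transitions and secret states are given by
$$z\xrightarrow{v}z'\iff\|z'-f(z,v)\|\le\eta,\tag{5}$$
$$X_{\mathsf qS}=\{z\in X_{\mathsf q}:\|x-z\|\le\theta\text{ for some }x\in\mathbb S\}.\tag{6}$$
In particular, $z\xrightarrow{v}\langle f(z,v)\rangle$ is always a transition.

Part (i) of the following result is [1, Thm. 3], with the same two inequalities as hypotheses. Part (ii) is the verification guarantee.

**Theorem 3.** *Let $\Sigma$ be incrementally input-to-state stable and satisfy (2), and let $S_{\mathsf q}(\Sigma)$ be as above. Given $\varepsilon>0$, put $r=\alpha^{-1}(\varepsilon)$ and $\rho=\beta(r,1)+\eta$. Suppose that*
$$\rho+\gamma(\mu)\le r\qquad\text{and}\qquad\rho\le\theta.\tag{7}$$

*(i) We have $S(\Sigma)\preceq_A^\varepsilon S_{\mathsf q}(\Sigma)$.*

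*(ii) Let $K\in\mathbb N$ and $\delta\ge0$. If $S_{\mathsf q}(\Sigma)$ is $K$-step $\delta$-approximate pre-opaque, then $S(\Sigma)$ is $K$-step $\delta'$-approximate pre-opaque, where $\delta'=\delta+\varepsilon+\alpha(\rho)\le\delta+2\varepsilon$.*

*Proof.* Note that $\eta\le\rho\le r$. Let $x\in\mathbb X$ and $z\in X_{\mathsf q}$ satisfy $\|x-z\|\le r$. For any $u\in\mathbb U$ and any transition $z\xrightarrow{v}z'$, (5) and (3) give
$$\|f(x,u)-z'\|\le\|f(x,u)-f(z,v)\|+\eta\le\rho+\gamma(\|u-v\|).\tag{8}$$
Hence each system can answer any move of the other.

- **Round.** Answer the input $u$ with $v=\langle u\rangle$ and $z'=\langle f(z,v)\rangle$. By (8), the new states are within $\rho+\gamma(\mu)\le r$.
- **Copy.** Answer $z\xrightarrow{v}z'$ with $u=v$. By (8), the new states are within $\rho\le r$.

Since $\rho\le\theta$, definition (6) also gives
$$\|x-z\|\le\rho\ \text{ and }\ z\notin X_{\mathsf qS}\quad\Longrightarrow\quad x\notin\mathbb S.\tag{9}$$

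(i) Take $R=\{(x,z):\|x-z\|\le r\}$ in Definition 3. It contains all pairs $(x,\langle x\rangle)$ and $(z,z)$, which gives 1). Condition 2) follows from (2). Round is 3a), Copy is 3b), and Copy with (9) is 3c).

(ii) Fix a run $x_0\cdots x_n$ of $S(\Sigma)$ and $t\ge K$. Starting from $z_0=\langle x_0\rangle$, Round produces an abstract run with $\|x_i-z_i\|\le r$ for $0\le i\le n$. Let $z'_0\cdots z'_{n+t}$ be a $(\delta,t)$-decoy for it. Starting from $x'_0=z'_0$, Copy produces a run of $S(\Sigma)$ with $\|x'_i-z'_i\|\le\rho$ for $0\le i\le n+t$. Then $x'_{n+t}\notin\mathbb S$ by (9). For $i\le n$, the triangle inequality through $h(z_i)$ and $h(z'_i)$ gives
$$\|h(x_i)-h(x'_i)\|\le\alpha(r)+\delta+\alpha(\rho)=\delta'.$$
So $x'_0\cdots x'_{n+t}$ is a $(\delta',t)$-decoy. ∎

The direct argument keeps two facts that the statement $S(\Sigma)\preceq_A^\varepsilon S_{\mathsf q}(\Sigma)$ discards. The copied run starts with zero error, so $n=t=0$ is not an exception. It also stays within $\rho$ rather than $r$, so $\delta'<\delta+2\varepsilon$ whenever $\mu>0$.

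## VI. Example

We revisit the case study of [1], which has $K=0$. Its data are
$$f(x,u)=0.2x+u,\qquad h(x)=|\cos(0.1\pi x)|,$$
with $\mathbb X=[0,12)$, $\mathbb S=[11,12)$ and $\mathbb U=\{0.05\}$. One may take $\alpha(s)=0.1\pi s$, $\beta(s,k)=0.2^ks$ and $\gamma(s)=2s$.

For $\varepsilon=0.4$ and $\mathsf q=(1,0,2.3)$, we get $r=4/\pi$ and $\rho=1+0.8/\pi$, so (7) holds. The sets $X_{\mathsf q}=\{0,\dots,11\}$ and $U_{\mathsf q}=\mathbb U$ satisfy (4), and (6) gives $X_{\mathsf qS}=\{9,10,11\}$. (The state $8$ is also marked secret in [1]. This makes no difference below, since $h(8)=h(2)$.)

Every abstract transition ends in $\{0,1,2,3\}$. Thus, when $n+t\ge1$, any extension of a run by $t$ transitions is a $(0,t)$-decoy for it. When $n=t=0$, a non-secret state is its own decoy, and the secret states $9,10,11$ have the same outputs as $1,0,1$, respectively. The abstraction is therefore exactly $0$-step pre-opaque.

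By Theorem 3(ii), $S(\Sigma)$ is $0$-step $\delta'$-approximate pre-opaque with $\delta'=0.48+0.1\pi<0.8$. This confirms the value $0.8$ reported in [1] without using the case $K=0$ of its transfer theorem.

## VII. Conclusion

For incrementally input-to-state stable systems satisfying (2) and (7), the abstraction theorem of [1] reduces to inequality (8), read once with a rounded input and once with a copied input. Iterating these two readings proves the verification guarantee for every $K\ge0$. For general metric systems, the AKP relation transfers pre-opacity when $K\ge1$, and needs a further condition on initial states when $K=0$.
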